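# The Exact Token Sample Complexity Exponent of Attention for Every Sub-Exponential Token Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Token sample complexity measures how fast attention on $n$ tokens approaches its infinite-token limit. Existing bounds are expressed through the attention horizon, and matching polynomial lower bounds have been established for Gaussian tokens. We determine the optimal exponent for every sub-exponential token distribution and every score matrix for which the limit is defined. Let $\alpha$ be the tail index of the total attention that a random key receives. Lipschitz moments of the output converge with exponent $\min\{1/2,\,1-1/\alpha\}$. For every injective value matrix, and for almost every value matrix, no larger exponent is possible. When the exponent is below $1/2$, average pooling already attains it. We also remove the independence assumption. For tokens with strong mixing coefficients $O(i^{-\gamma})$, $\gamma>1$, the optimal exponent is $\min\{1/2,\ \frac{\gamma}{\gamma+1}(1-1/\alpha)\}$, and the upper bound extends to sliding windows and causal masks. A formula for $\alpha$ gives closed-form exponents for all finite Gaussian mixtures and for families that are not sub-Gaussian.

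## 1 Introduction

On a long context, an attention layer is close to an operator that acts on the distribution of the tokens. Bohbot, Letrouit, Peyré and Vialard [1] call the speed of this approximation *token sample complexity*. Their main result (Theorem 5.3) concerns centered i.i.d. tokens with sub-Gaussian parameter $\Sigma$ and a score matrix $A$. It bounds the error on Lipschitz moments of the output, up to logarithms, by

$$n^{-\frac{1}{2(1+32H^2)}},\qquad H:=\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm op},$$

where $H$ is the *attention horizon*. They leave two questions open: the tight rate for Gaussian tokens, and the tight rates for other classes of distributions. Yang [2] addressed the first, proving that the worst Gaussian head of horizon $H$ has exponent $\min\{1/2,1/(1+H^2)\}$.

We answer the second question, at the level of exponents, for each distribution individually. The horizon does not determine the answer. Take tokens drawn from $\frac12\mathcal N(-3,1)+\frac12\mathcal N(3,1)$ and $A=2$. Then $H=20$ and the exponent of [1] is $1/25602$. The true exponent is $1/5$, and it stays $1/5$ wherever the two clusters are placed.

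The rate is determined by the *received attention* $c(y)$, the infinite-token analogue of a column sum of the attention matrix. We show that pooled attention converges with the exponent of the law of large numbers for a variable with the tail of $c$. Our contributions are as follows.

- In Section 4, Theorem 4.2 transfers any $L^p$ law of large numbers for the tokens to the attention outputs, at the cost of $\|c\|_p$ and logarithms. It needs neither independence nor sub-Gaussian tails.
- In Section 5, Theorem 5.2 gives the exact exponent for every distribution, score matrix and polynomial mixing rate $\gamma>1$. The lower bound applies to the given distribution and score matrix, with no symmetry or regularity assumption.
- In Section 6, we compute the exponent from the log-moment generating function. We obtain closed forms for several families and check that the exponent of [1] is strictly improved whenever $A\neq0$.

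## 2 Background and related work

**Token sample complexity.** Besides [1], Boursier and Boyer [3] prove concentration of attention and its gradients for sub-Gaussian tokens and independent queries. Baptista et al. [4] study self-attention limits under compactness or tail conditions. Gabet et al. [5] study the limit operator itself on Gaussian mixtures. Dependent keys with a fixed query are considered in [6]. In [1], windowed attention on dependent tokens is treated only experimentally. We reuse two ideas from [1]: truncation at a logarithmic radius, and the separation of approximation error from sampling error.

**Heavy-tailed averages.** For a fixed query, attention is a self-normalized importance sampler. The role of the tail of the weights is well known in that setting [7, 8]. The exponent $1-1/\alpha$ is that of the Marcinkiewicz–Zygmund law, which Rio [9] extended to mixing sequences. These results do not determine the error of self-attention, which averages $n$ dependent ratios whose errors may cancel. Our piecewise Taylor expansion of the kernel is in the spirit of the fast Gauss transform [10].

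**Attention sinks.** In trained models, a few keys often receive much of the attention [11]. The index $\alpha$ measures such concentration in the infinite-token model.

**Relation to [2].** The Gaussian exponent, including its causal version, is due to Yang. That paper also identifies the column masses as the source of pooled variance when values are independent of scores. Its Lipschitz lower bound uses such a head, and holds at all large $n$ with probability tending to one. Ours holds with constant probability along a sequence of lengths. It covers every sub-exponential distribution and score matrix, with values that depend on the scores. For Gaussian tokens with $H>1$, it shows that the mean output attains Yang's exponent for every $A$ and almost every value matrix.

## 3 Mathematical preliminaries

We write $|\cdot|$ for Euclidean and operator norms and $B_R$ for the closed ball of radius $R$. The token distribution is $\nu$, and $X\sim\nu$. We set $\nu(\phi)=\int\phi\,d\nu$, $\|\cdot\|_p=\|\cdot\|_{L^p(\nu)}$ and $p'=p/(p-1)$.

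### 3.1 Self-attention

Fix a score matrix $A\in\mathbb R^{d\times d}$ of rank $r$ and a value matrix $V\in\mathbb R^{k\times d}$. A *context* is a random sequence $X_1,\dots,X_n$, $n\ge3$, in which every token has law $\nu$.

**Definition 3.1 (Finite attention).** For a nonempty $I\subset\{1,\dots,n\}$, let $\nu_I$ be the empirical measure of $(X_j)_{j\in I}$, and set

$$m_I(x)=\frac{\sum_{j\in I}e^{\langle Ax,X_j\rangle}X_j}{\sum_{j\in I}e^{\langle Ax,X_j\rangle}},\qquad f_I=Vm_I.$$

For $I=\{1,\dots,n\}$ we write $\nu_n$, $m_n$ and $f_n$.

**Definition 3.2 (Mean-field attention).** With $\Lambda(t)=\ln\mathbb E e^{\langle t,X\rangle}$, set

$$w(x,y)=e^{\langle Ax,y\rangle-\Lambda(Ax)},\qquad m(x)=\int y\,w(x,y)\,d\nu(y),\qquad f=Vm.$$

**Standing assumption.** For some $\sigma\ge1$,

$$\mathbb E e^{|X|/\sigma}\le2,\qquad\text{and}\qquad\int(1+|y|)e^{\langle Ax,y\rangle}d\nu(y)<\infty\ \text{ for $\nu$-a.e. }x.\tag{1}$$

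The second condition says that $m$ is defined. Sub-Gaussian distributions, centered or not, satisfy (1) for every $A$.

### 3.2 Received attention

**Definition 3.3 (Received attention and its tail index).**

$$c(y):=\int w(x,y)\,d\nu(x),\qquad \alpha:=\sup\{p\ge1:\ \|c\|_p<\infty\}\in[1,\infty].$$

We have $\nu(c)=1$, just as the column sums of a row-stochastic matrix average to one. A small $\alpha$ means that rare keys receive a large share of the attention.

## 4 Convergence of the attention outputs

### 4.1 Dependence model

**Definition 4.1 (Mixing contexts).** Fix $M\ge3$. For $1<\gamma<\infty$, the class $\mathcal M_\gamma$ consists of the contexts such that, for all $i,j\ge1$,

$$|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\le Mi^{-\gamma}$$

whenever $E$ depends on $X_1,\dots,X_j$ and $F$ depends on $X_{j+i},\dots,X_n$. The class $\mathcal M_\infty$ consists of the i.i.d. contexts.

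Set $\rho=\gamma/(\gamma+1)$, with $\rho=1$ for $\gamma=\infty$, and define

$$\boxed{\ \beta^\star:=\min\Big\{\frac12,\ \rho\Big(1-\frac1\alpha\Big)\Big\}.\ }$$

### 4.2 Transfer result

**Theorem 4.2 (From averages to attention).** Consider a context with arbitrary dependence, and a family $\mathcal W$ of nonempty subsets of $\{1,\dots,n\}$ that contains the full set. Let $1<p<\infty$ and $\varepsilon_n\ge1/n$, and suppose that

$$\mathbb E\max_{I\in\mathcal W}|\nu_I(\phi)-\nu(\phi)|\le\varepsilon_n\|\phi\|_p\quad\text{for all real }\phi\in L^p(\nu).\tag{2}$$

Then, with $C$ depending only on $p,\sigma,|A|,r$,

$$\mathbb E\,\frac1n\sum_{i=1}^n\max_{I\in\mathcal W}|f_I(X_i)-f(X_i)|\le C\,|V|\,\|c\|_p\,(\ln n)^{2r+1}\varepsilon_n.$$

**Corollary 4.3 (Dense, causal and windowed attention).** Let $0<\beta<\beta^\star$, and let query $i$ attend to the keys in $I_i$. Uniformly over $\mathcal M_\gamma$, the error $\mathbb E\frac1n\sum_i|f_{I_i}(X_i)-f(X_i)|$ is

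- $O(n^{-\beta})$ for $I_i=\{1,\dots,n\}$ and for $I_i=\{1,\dots,i\}$;
- $O(W^{-\beta})$ for $I_i=\{j:|j-i|\le W\}$, uniformly in $3\le W\le n$.

See Appendices B.1 and B.2 for the proofs.

### 4.3 Sketch of proof of Theorem 4.2

**Step 1: Cells.** The tokens lie in a ball of radius $R\asymp\ln n$. We split it into $O(R^{2r})$ cells, within which all queries give the same weights up to a constant factor.

**Step 2: One cell.** A Taylor expansion bounds the error, uniformly on a cell, by a series of linear averages. Only a population quantity appears in the denominator.

**Step 3: Summation.** After weighting by the mass of the cell, every function being averaged is bounded by a multiple of $c$. We then apply (2).

## 5 Exact rate for the transformed distribution

### 5.1 Moments

For a Lipschitz function $h:\mathbb R^k\to\mathbb R^{k'}$, the error studied in [1] is

$$\mathcal E_n(h):=\Big|\frac1n\sum_{i=1}^nh(f_n(X_i))-\mathbb E\,h(f(X))\Big|.$$

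Average pooling returns $V\bar m_n$, where $\bar m_n:=\frac1n\sum_im_n(X_i)$.

**Definition 5.1 (Optimal exponent).** Call $\beta>0$ *admissible* if the following holds for every Lipschitz $h$. The function $h\circ f$ is integrable, and for each $\delta>0$ there is $C$ such that $\mathbb P(\mathcal E_n(h)>Cn^{-\beta})\le\delta$ for all $n$ and all contexts in $\mathcal M_\gamma$. The *optimal exponent* of $(\nu,A,V)$ is the supremum of the admissible $\beta$, or $0$ if there is none.

### 5.2 Main result

**Theorem 5.2 (Exact exponent for every token distribution).** Let $\nu$ and $A$ satisfy (1), with $\nu$ not a Dirac mass, and let $1<\gamma\le\infty$. The optimal exponent is at least $\beta^\star$ for every $V$. There is a proper linear subspace $\mathcal N\subsetneq\mathbb R^d$ such that it equals $\beta^\star$ whenever some row of $V$ lies outside $\mathcal N$. More precisely:

**(a) Upper bound.** For $0<\beta<\beta^\star$ there is $C$ such that, for every context in $\mathcal M_\gamma$, every $V$ and every $L_0$-Lipschitz $h$,

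$$\mathbb E\,\mathcal E_n(h)\le C L_0|V|\,n^{-\beta}.$$

If $\rho(1-1/\alpha)>1/2$, then $n^{-\beta}$ can be replaced by $(\ln n)^{2r+2}/\sqrt n$.

**(b) Lower bound for the mean.** Suppose $\beta^\star<1/2$, and let $\delta_0=e^{-\alpha-1}/16$. For every $\beta>\beta^\star$ and $\theta\in\mathbb R^d$, there are contexts in $\mathcal M_\gamma$ of arbitrarily large length $n$ with

$$\mathbb P\big(|\bar m_n-\theta|\ge n^{-\beta}\big)\ge\delta_0.$$

**(c) Parametric lower bound.** If $VX$ is not almost surely constant, there is a bounded $1$-Lipschitz $h$ such that, for i.i.d. tokens, $\sqrt n\,\mathcal E_n(h)$ does not tend to $0$ in probability.

The condition on $V$ holds for every injective matrix, and for Lebesgue-almost every matrix in any output dimension $k\ge1$. For i.i.d. tokens the exponent is $\min\{1/2,1-1/\alpha\}$, and $\delta_0>1/400$. See Appendices B.2–B.5 for the proof.

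**Remark 5.3 (Dependent tokens).** For finite $\gamma$, the exponent is a worst case over dependence structures with the given marginal $\nu$. A geometrically mixing sequence lies in $\mathcal M_\gamma$ for every finite $\gamma$, with a suitable $M$. It therefore satisfies (a) for every $0<\beta<\min\{1/2,1-1/\alpha\}$.

**Remark 5.4 (Number of tokens).** Suppose that $0<\beta^\star<1/2$ and that $\nu(c>u)=u^{-\alpha+o(1)}$ as $u\to\infty$. The length beyond which $\mathbb P(|\bar m_n-\mathbb Em(X)|\ge\epsilon)<\delta_0$ throughout $\mathcal M_\gamma$ is then $\epsilon^{-1/\beta^\star+o(1)}$ as $\epsilon\to0$. See Appendix B.5.

### 5.3 Sketch of proof of the lower bound

**Step 1: A half-space of heavy keys.** There are only polylogarithmically many cells, so one of them accounts for the tail of $c$ at a given level. The keys favored by this cell fill a half-space of the ball, with some normal vector $t$.

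**Step 2: A gap.** We move the boundary until two parallel half-spaces, one unit of score apart, have comparable mass. We choose the length so that, with constant probability, the context misses both.

**Step 3: No cancellation.** We add a key from the smaller half-space. It lies beyond all the other keys in direction $t$. It therefore moves the output of *every* query forward in that direction, and the shifts cannot cancel in the mean.

## 6 Explicit exponents

**Proposition 6.1 (Formula for the tail index).** Under (1),

$$\alpha=\sup\Big\{p\ge1:\ \mathbb E\exp\Big(\tfrac1p\Lambda(pAX)-\Lambda(AX)\Big)<\infty\Big\}.$$

**Corollary 6.2 (Classes of distributions).** Let $A\ne0$. The values of $\beta^\star$ below are for i.i.d. tokens.

1. *Gaussian mixtures.* Let $\nu=\sum_a\pi_a\mathcal N(\mu_a,\Sigma_a)$ be a finite mixture with $\pi_a>0$ and $\Sigma_a\succ0$. Set $H_*=\max_{a,b}|\Sigma_a^{1/2}A\Sigma_b^{1/2}|$. Then $\alpha=1+H_*^{-2}$, $\nu(c>u)=u^{-\alpha+o(1)}$, and
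$$\beta^\star=\min\Big\{\frac12,\frac1{1+H_*^2}\Big\}.$$
2. *Radial tails.* Let $\nu$ have density proportional to $e^{-|x|^b/b}$. Then $\beta^\star=1/2$ if $b>2$, and $\beta^\star=0$ if $1<b<2$.
3. *Conjugate tails.* Let $\nu$ have density proportional to $e^{-|x_1|^a/a-|x_2|^b/b}$ on $\mathbb R^2$, with $a,b>1$ and $1/a+1/b=1$. Let $\langle Ax,y\rangle=\lambda x_1y_2$. Then $\alpha=(1+|\lambda|^{-a})^{b-1}$.
4. *Strongly log-concave tokens.* Let $\nu$ be centered with density $e^{-\Psi}$, where $\nabla^2\Psi\succeq\Sigma^{-1}$. Then $\beta^\star\ge\min\{1/2,1/(1+H^2)\}$, so no member of this class has a smaller exponent than the Gaussian.
5. *Comparison with [1].* If $\nu$ is centered and $\Lambda(t)\le t^\top\Sigma t/2$, then
$$\beta^\star\ge\min\Big\{\frac12,\frac1{4H^2}\Big\}>\frac1{2(1+32H^2)}.$$

For $a\neq2$, item 3 gives polynomial rates for tokens that are not sub-Gaussian. See Appendices B.6 and B.7 for the proofs.

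## 7 Conclusion

The tail index of the received attention determines the token sample complexity exponent of an attention head. Polynomial mixing multiplies the slow exponent by $\gamma/(\gamma+1)$. Our results concern one layer in fixed dimension, and the logarithmic factors are not optimized. The exact logarithmic corrections, the exponents of the exceptional value matrices, and the case $\gamma\le1$ are not settled here.

## Appendix A. Tools

By (1) and the Cauchy–Schwarz inequality, for $1\le q<\infty$,

$$\nu(B_R^c)\le2e^{-R/\sigma},\qquad\big\||y|\mathbf 1_{B_R^c}\big\|_q\le C_{q,\sigma}\,e^{-R/(2q\sigma)}.\tag{3}$$

**Lemma A.1 (Cells).** For $R\ge1$, the ball $B_R$ has a partition into $N\le(1+2|A|R^2)^r$ Borel cells $Q$, with vectors $t_Q$ such that $|t_Q|\le|A|R$ and $|Ax-t_Q|\le1/R$ on $Q$. The functions

$$c_Q(y)=\int_Qw(x,y)\,d\nu(x),\qquad G_Q(y)=\mathbf 1_{B_R}(y)\,e^{\langle t_Q,y\rangle}\int_Qe^{-\Lambda(Ax)}d\nu(x)$$

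satisfy

$$e^{-1}c_Q\mathbf 1_{B_R}\le G_Q\le e\,c_Q\le e\,c,\qquad\nu(c_Q)=\nu(Q).\tag{4}$$

*Proof.* Take a maximal $1/R$-separated subset of $AB_R$ and assign each $x$ to a point nearest to $Ax$. A volume comparison in the range of $A$ bounds $N$. The integral defining $G_Q$ is finite because $\Lambda(t)\ge\langle t,\mathbb EX\rangle$. The inequalities follow from $|\langle Ax-t_Q,y\rangle|\le1$ on $Q\times B_R$, and the identity from Fubini's theorem. ∎

**Lemma A.2 (Vector-valued averages).** If (2) holds, then it also holds for functions $\Phi$ with values in any Euclidean space, with $\varepsilon_n$ replaced by $C_p\varepsilon_n$.

*Proof.* Let $g$ be an independent standard Gaussian vector, so that $|z|=\sqrt{\pi/2}\,\mathbb E_g|\langle g,z\rangle|$. Then

$$\mathbb E\max_I|(\nu_I-\nu)(\Phi)|\le\sqrt{\pi/2}\;\varepsilon_n\,\mathbb E_g\|\langle g,\Phi\rangle\|_p\le C_p\varepsilon_n\|\Phi\|_p,$$

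where the last step is Jensen's inequality. ∎

**Lemma A.3 (Averages of mixing tokens).** Let $\mathcal W$ be the family of intervals of $\{1,\dots,n\}$ with at least $n/3$ elements. Let $q=2$ if $\gamma=\infty$, and $2\gamma/(\gamma-1)<q<\infty$ otherwise. For $1<p\le q$, every context in $\mathcal M_\gamma$ satisfies (2) with

$$\varepsilon_n=C(\ln n)\,n^{-q'/(2p')}.$$

*Proof.* Let $S_I=\sum_{j\in I}(\phi(X_j)-\nu(\phi))$. Davydov's inequality [12, Corollary A.2] states that

$$|\mathrm{Cov}(\xi,\eta)|\le8a^{1-2/q}\|\xi\|_{L^q}\|\eta\|_{L^q}$$

when the $\sigma$-fields of $\xi$ and $\eta$ have strong mixing coefficient $a$. Since $\gamma(1-2/q)>1$, it gives $\mathbb ES_I^2\le C|I|\|\phi\|_q^2$. In the i.i.d. case this bound is immediate.

We now use the Rademacher–Menshov argument. Every interval is a disjoint union of dyadic intervals, at most two of each length. For a given length, the maximum of $S_I^2$ over dyadic intervals is at most their sum, which has mean at most $Cn\|\phi\|_q^2$. Hence

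$$\mathbb E\max_{I\in\mathcal W}|\nu_I(\phi)-\nu(\phi)|\le C(\ln n)\,n^{-1/2}\|\phi\|_q.$$

Finally let $\|\phi\|_p=1$ and $\tau=n^{q'/(2p)}$. Apply the last bound to $\phi\mathbf 1_{|\phi|\le\tau}$, whose $L^q$ norm is at most $\tau^{1-p/q}$. The remainder has $L^1$ norm at most $\tau^{1-p}$. Since $\nu_I\le3\nu_n$, it contributes at most $4\tau^{1-p}$. Both $n^{-1/2}\tau^{1-p/q}$ and $\tau^{1-p}$ equal $n^{-q'/(2p')}$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.2

We may take $V=\mathrm{Id}$ and $\|c\|_p<\infty$. Note that $\|c\|_p\ge1$. Set $R=4p'\sigma\ln n$ and $B=B_R$. By (3) and Hölder's inequality,

$$\int_{B^c}|y|\,(1+c(y))\,d\nu(y)\le C\|c\|_p\,n^{-2}.\tag{5}$$

**Step 1: Truncation.** Let $m^R$ be the mean-field map for keys drawn from $\nu(\cdot\mid B)$. Then $|m^R|\le R$ and $\int_B(y-m^R(x))w(x,y)\,d\nu(y)=0$. Therefore

$$m(x)-m^R(x)=\int_{B^c}(y-m^R(x))\,w(x,y)\,d\nu(y),$$

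and

$$\mathbb E|m(X_i)-m^R(X_i)|\le2\int_{B^c}|y|\,c\,d\nu\le C\|c\|_p\,n^{-2}.$$

Let $\Omega$ be the event that all tokens lie in $B$. On $\Omega^c$, for all $x$ and $I$,

$$|m_I(x)-m^R(x)|\le2\sum_j|X_j|\mathbf 1_{|X_j|>R}.$$

By (5), the right side has mean at most $C\|c\|_p/n$. It remains to bound $m_I-m^R$ on $\Omega$.

**Step 2: One cell.** Take the cells of Lemma A.1 and define

$$\pi_Q=\nu(c_Q\mathbf 1_B),\qquad\Delta_Q=\mathbf 1_\Omega\,\sup_{x\in Q}\,\max_{I\in\mathcal W}|m_I(x)-m^R(x)|\le2R.$$

Cells of zero mass almost surely contain no token, so assume $\nu(Q)>0$. For $x\in Q$, put $z=Ax-t_Q$ and $g(y)=G_Q(y)e^{\langle z,y\rangle}$. This is a positive multiple of $\mathbf 1_B(y)e^{\langle Ax,y\rangle}$. On $\Omega$ we have $\nu_I[(y-m_I(x))g]=0$, and hence

$$\nu(g)\,\big(m_I(x)-m^R(x)\big)=(\nu_I-\nu)\big[(y-m_I(x))\,g\big].\tag{6}$$

By (4), $\nu(g)\ge e^{-2}\pi_Q$. Uniformly on $B$,

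$$e^{\langle z,y\rangle}=\sum_{j\ge0}\frac1{j!}\big\langle(Rz)^{\otimes j},(y/R)^{\otimes j}\big\rangle,\qquad|Rz|\le1.$$

Equip tensors with their Euclidean norm and set

$$Z_j=\max_{I\in\mathcal W}\big|(\nu_I-\nu)\big[G_Q(y)\,(y/R)^{\otimes j}\big]\big|.$$

These variables do not depend on $x$. Since $|m_I|\le R$ on $\Omega$, (6) gives

$$\pi_Q\Delta_Q\le e^2R\sum_{j\ge0}\frac{Z_j+Z_{j+1}}{j!}.$$

Lemma A.2 and (4) give $\mathbb EZ_j\le C\varepsilon_n\|c\|_p$ for all $j$. Thus $\pi_Q\,\mathbb E\Delta_Q\le CR\varepsilon_n\|c\|_p$.

**Step 3: Summation.** On $\Omega$, the average over $i$ of $\max_I|m_I(X_i)-m^R(X_i)|$ is at most

$$\sum_Q\nu_n(Q)\Delta_Q\le\sum_Q\pi_Q\Delta_Q+2R\sum_Q|\nu_n(Q)-\nu(Q)|+2R\sum_Q(\nu(Q)-\pi_Q).$$

The first term has mean at most $CNR\varepsilon_n\|c\|_p$. The second has mean at most $2NR\varepsilon_n$, by (2). The third is at most $2R\,\nu(c\mathbf 1_{B^c})$, which is controlled by (5). Since $NR\le C(\ln n)^{2r+1}$ and $\varepsilon_n\ge1/n$, the theorem follows. ∎

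### B.2 Proofs of Corollary 4.3 and Theorem 5.2(a)

**Choice of exponents.** Let $q_0=2\gamma/(\gamma-1)$, with $q_0=2$ for $\gamma=\infty$. Then $q_0'/2=\rho$, so $\rho(1-1/\alpha)>1/2$ exactly when $\alpha>q_0$.

If $\alpha>q_0$, take $p=q<\alpha$ in Lemma A.3, which gives $\varepsilon_n=C(\ln n)/\sqrt n$. Otherwise, take $p<\alpha$ close to $\alpha$, and $q$ close to $q_0$ (equal to $2$ if $\gamma=\infty$), so that $q'/(2p')>\beta$. In both cases $\|c\|_p<\infty$, and Theorem 4.2 gives

$$\mathbb E\sum_{i=1}^n\max_{I\in\mathcal W}|f_I(X_i)-f(X_i)|\le C|V|\,n(\ln n)^{2r+1}\varepsilon_n\le C|V|\,n^{1-\beta}.\tag{7}$$

**Masks.** The dense case is (7). Any stretch of consecutive tokens is again a context in $\mathcal M_\gamma$.

For the causal mask, treat the queries $2^{j-1}<i\le2^j$, $j\ge2$, by applying (7) to the first $\min(2^j,n)$ tokens. Summing over $j$ gives $O(n^{1-\beta})$, and the first two queries add $O(1)$.

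For windows, split the queries into at most $2n/W$ groups of at most $W$ consecutive positions. The windows of a group cover between $W$ and $3W$ tokens, and each window has at least $W$ tokens. By (7), each group contributes $O(W^{1-\beta})$.

**Moments.** We may assume $h(0)=0$. Then

$$\mathcal E_n(h)\le\frac{L_0}n\sum_i|f_n(X_i)-f(X_i)|+|(\nu_n-\nu)(h\circ f)|.$$

The first term is bounded by (7). Jensen's and Hölder's inequalities give $\|m\|_p^p\le\int|y|^pc\,d\nu<\infty$. By Lemma A.2, the second term therefore has mean at most $CL_0|V|\varepsilon_n$. ∎

### B.3 Proof of Theorem 5.2(b)

Since $\rho>1/2$ and $\beta^\star<1/2$, we have $\alpha<\infty$. In particular $A\neq0$. Markov's inequality gives

$$\nu(c>u)\le C_pu^{-p}\qquad(0<p<\alpha).\tag{8}$$

There is also a sequence $U\to\infty$ along which $\nu(c>U)=U^{-\alpha+o(1)}$, since otherwise $c$ would have a finite moment of order above $\alpha$. All limits below are taken along this sequence.

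**Step 1: One cell carries the tail.** Let $R=(2\alpha+1)\sigma\ln U$ and $B=B_R$, so that $\nu(B^c)\le2U^{-2\alpha-1}$. Lemma A.1 provides $N=U^{o(1)}$ cells. The nonnegative function $c-\sum_Qc_Q$ has integral $\nu(B^c)$. Hence

$$\nu\Big(y\in B:\ \sum_Qc_Q(y)>\frac U2\Big)\ge\nu(c>U)-\Big(1+\frac2U\Big)\nu(B^c)=U^{-\alpha+o(1)}.$$

By the pigeonhole principle and (4), some cell $Q$ satisfies

$$\nu(G_Q>u_0)\ge U^{-\alpha+o(1)},\qquad u_0:=\frac U{2eN}.$$

Fix this cell, and write $G=G_Q$ and $t=t_Q$.

**Step 2: A gap.** Let $D=e^{\alpha+1}$ and $u_j=u_0e^{-j}$. Let $j\ge0$ be the first index with

$$\nu(G>u_{j+1})\le D\,\nu(G>u_j).$$

It exists because probabilities are at most one. By minimality, (4) and (8), for every fixed $0<p<\alpha$,

$$D^j\,\nu(G>u_0)\le\nu(G>u_j)\le C_p\,e^{p(j+1)}u_0^{-p}.$$

Thus $e^j\le U^{\alpha-p+o(1)}$ for every such $p$, so $e^j=U^{o(1)}$. Set

$$u=u_j,\qquad S=\{G>u\},\qquad S'=\{G>u/e\},\qquad s=\nu(S').$$

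Then $S\subset S'\subset B$. By Step 1, (4) and (8),

$$u=U^{1+o(1)},\qquad s=U^{-\alpha+o(1)},\qquad\nu(S)\ge\frac sD,\qquad\frac{us}e\le\nu(G)\le e\,\nu(Q).\tag{9}$$

**Step 3: The context.** Let $\ell=\lfloor s^{-1/\gamma}\rfloor$, which is $1$ for $\gamma=\infty$. Put

$$b=\lfloor1/(4s)\rfloor,\qquad n=b\ell,\qquad n'=n+\ell.$$

Both $n$ and $n'$ equal $U^{\alpha/\rho+o(1)}$. Let $\nu'$ be $\nu$ conditioned on the complement of $S'$.

Generate $b+1$ independent blocks of length $\ell$ as follows. For each block, draw a *seed* from $\nu$. If the seed lies in $S'$, call the block *marked* and fill it with $\ell$ copies of the seed. Otherwise fill it with $\ell$ independent draws from $\nu'$. Every token has law $\nu$, and for $\ell=1$ the tokens are i.i.d.

We check Definition 4.1 for finite $\gamma$. If positions $j$ and $j+i$ lie in different blocks, then $E$ and $F$ are independent. Otherwise $i<\ell$. Refill the shared block with independent draws from $\nu'$ whenever it is marked. This changes the context with probability $s$ and makes the past independent of the future. Therefore

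$$|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\le3s\le3\ell^{-\gamma}\le Mi^{-\gamma}.$$

The contexts of lengths $n$ and $n'$ thus belong to $\mathcal M_\gamma$.

**Step 4: A typical event.** Let $\Omega$ be the event that

1. none of the first $b$ blocks is marked;
2. $X_1,\dots,X_n$ lie in $B$;
3. $\sum_{j\le n}G(X_j)\le8n\,\nu(G)$;
4. at least $n\nu(Q)/2$ of $X_1,\dots,X_n$ lie in $Q$.

Condition 1 has probability at least $1-bs\ge3/4$. Given it, the first $n$ tokens are i.i.d. with law $\nu'\le2\nu$. Condition 2 then fails with probability at most $2n\nu(B^c)=o(1)$, because $\alpha/\rho\le2\alpha$. Condition 3 fails with probability at most $1/4$, by Markov's inequality.

By (9), $\nu(Q)\ge us/e^2$. Hence $\nu'(Q)\ge\nu(Q)-s=(1-o(1))\nu(Q)$, and $n\nu(Q)\to\infty$. By Chebyshev's inequality, condition 4 fails with probability $o(1)$. Altogether, $\mathbb P(\Omega)\ge1/2$ for large $U$.

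**Step 5: All outputs move the same way.** Suppose that $\Omega$ holds and that the last seed $Y$ lies in $S$. For $j\le n$, we have $X_j\in B\setminus S'$, so $G(Y)>eG(X_j)$. This means $\langle t,Y-X_j\rangle>1$. Taking convex combinations,

$$\langle t,Y-m_n(x)\rangle\ge1\qquad\text{for every query }x.\tag{10}$$

For $i\le n$,

$$m_{n'}(X_i)-m_n(X_i)=a_i\,(Y-m_n(X_i)),\qquad a_i=\frac{\ell e^{\langle AX_i,Y\rangle}}{\ell e^{\langle AX_i,Y\rangle}+\sum_{j\le n}e^{\langle AX_i,X_j\rangle}}\ge0.$$

If $X_i\in Q$, replacing $AX_i$ by $t$ changes each exponential by a factor between $e^{-1}$ and $e$. By condition 3, the bound $8b\le2/s$ and (9),

$$a_i\ge\frac{e^{-2}\,u}{u+8b\,\nu(G)}\ge\frac{e^{-2}\,us}{(e+2)\,\nu(G)}\ge\frac{us}{5e^3\,\nu(Q)}.$$

Condition 4 now gives $\sum_{i\le n}a_i\ge nus/(10e^3)$. We have the identity

$$\bar m_{n'}-\bar m_n=\frac1{n'}\sum_{i\le n}a_i\,(Y-m_n(X_i))+\frac{m_{n'}(Y)-\bar m_n}{b+1}.$$

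The last term has norm at most $2R/(b+1)\le8Rs$. We bound the first term from below by pairing it with $t$ and using (10), $|t|\le|A|R$ and $n'\le2n$. This yields

$$|\bar m_{n'}-\bar m_n|\ge\frac{us}{20e^3|A|R}-8Rs=:2\eta.\tag{11}$$

Since $u/R^2\to\infty$, we have $\eta=U^{1-\alpha+o(1)}=n^{-\beta^\star+o(1)}$.

**Step 6: Conclusion.** Let $P=\mathbb P(|\bar m_n-\theta|\ge\eta)$ and $P'=\mathbb P(|\bar m_{n'}-\theta|\ge\eta)$. By independence of the last block, the event

$$\Omega\cap\{|\bar m_n-\theta|<\eta\}\cap\{Y\in S\}$$

has probability at least $(1/2-P)\nu(S)$. On this event, $|\bar m_{n'}-\theta|\ge\eta$ by (11), and the last block is the only marked one.

The blocks are i.i.d., and $\bar m_{n'}$ is invariant under permuting them. The $b+1$ possible positions of the only marked block give disjoint events. So if $P\le1/4$, then

$$P'\ge\frac{(b+1)\,\nu(S)}4\ge\frac1{16D}=\delta_0.$$

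In all cases $\max(P,P')\ge\delta_0$. Finally, $\eta\ge n^{-\beta}\ge n'^{-\beta}$ for large $U$. ∎

### B.4 Proof of Theorem 5.2(c)

By keeping one row of $V$, we may assume that $VX$ is real and nonconstant. Write $T_n=\frac1n\sum_ih(f_n(X_i))$ and $\theta=\mathbb Eh(f(X))$. In each case below we choose $h$, suppose that $\sqrt n\,(T_n-\theta)\to0$ in probability, and reach a contradiction.

**Case 1: The law of $f(X)$ has finite support $F$.** Let $h=\min(1,\operatorname{dist}(\cdot,F))$, so that $\theta=0$. By exchangeability and concavity,

$$\mathbb E\min\big(1,\sqrt n\,h(f_n(X_1))\big)\le\mathbb E\min(1,\sqrt n\,T_n)\to0.$$

The law of large numbers, given $X_1$, shows that $f_n(X_1)\to f(X_1)$ almost surely. As $F$ is finite, it follows that $\sqrt n\,(f_n(X_1)-f(X_1))\to0$ in probability. Multiplying by $\frac1n\sum_jw(X_1,X_j)\to1$, we obtain

$$\frac1{\sqrt n}\sum_{j=2}^n\xi_j\to0\ \text{ in probability},\qquad\xi_j=w(X_1,X_j)\,(VX_j-f(X_1)).$$

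Given $X_1$, the $\xi_j$ are i.i.d., centered and not almost surely zero. Their characteristic function therefore satisfies $|\varphi(\tau)|\le1-\kappa\tau^2$ near zero, for some $\kappa=\kappa(X_1)>0$. Thus $\limsup_n|\varphi(n^{-1/2})|^{n-1}<1$ almost surely. By Fatou's lemma, the characteristic function of the normalized sum does not tend to $1$, a contradiction.

**Case 2: The support contains three points $z_1<z_2<z_3$.** Take a closed interval $J\subset(z_1,z_3)$ with $z_2$ in its interior. Replacing $V$ by $-V$ if necessary, we may assume that

$$S=\{y:\ f(y)\in J,\ Vy\le z_2\}$$

has mass $s>0$. Let $z_*=\max J$ and $h(z)=\min(1,(z-z_*)_+)$. Then $\theta>0$.

Append $\ell=\lfloor\sqrt n\rfloor$ independent tokens $Y_j\sim\nu(\cdot\mid S)$. Let $f^+$ and $T^+$ be the resulting attention map and statistic. The new values are at most $z_*$, so $f^+\le\max(f_n,z_*)$, and hence $h\circ f^+\le h\circ f_n$. Moreover $\mathbb Eh(f_n(Y_1))\to\mathbb Eh(f(Y_1))=0$. Consequently,

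$$T^+\le\frac n{n+\ell}T_n+o_{\mathbb P}(n^{-1/2}),\qquad\text{so}\qquad\sqrt n\,(T^+-\theta)\le-\theta+o_{\mathbb P}(1).\tag{12}$$

Let $n'=n+\ell$, and let $N_S$ count the tokens in $S$. After a uniform shuffle, the enlarged context has the following density with respect to $\nu^{\otimes n'}$:

$$L=\frac{\binom{N_S}{\ell}}{\binom{n'}{\ell}s^\ell}\le\Big(\frac{N_S}{n's}\Big)^\ell\le\exp\Big(\frac{\ell\,(N_S-n's)}{n's}\Big).$$

Under $\nu^{\otimes n'}$, Hoeffding's lemma gives $\mathbb EL^2\le e^{\ell^2/(2n's^2)}\le e^{1/(2s^2)}$. By Cauchy–Schwarz, events of vanishing probability under $\nu^{\otimes n'}$ also have vanishing probability for the shuffled context. Hence $\sqrt n\,(T^+-\theta)\to0$ in probability, which contradicts (12). ∎

### B.5 End of the proof of Theorem 5.2, and Remark 5.4

By (a) and Markov's inequality, the optimal exponent is at least $\beta^\star$.

If $\beta^\star=1/2$, let $\mathcal N$ be the set of $v$ for which $\langle v,X\rangle$ is almost surely constant. This is a proper subspace. Since i.i.d. contexts belong to every $\mathcal M_\gamma$, part (c) gives the matching bound.

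If $\beta^\star<1/2$, let $\mathcal N$ be the set of $v$ with the following property: for some $\beta>\beta^\star$ and $\theta_v\in\mathbb R$, the variables $n^\beta(\langle v,\bar m_n\rangle-\theta_v)$ are bounded in probability, uniformly over $\mathcal M_\gamma$. This set is a linear subspace. If it contained every coordinate vector, then $n^\beta|\bar m_n-\theta|$ would be uniformly bounded in probability for some $\theta$ and some $\beta>\beta^\star$. That contradicts (b), applied with an exponent in $(\beta^\star,\beta)$. So $\mathcal N$ is proper. If a row of $V$ lies outside $\mathcal N$, the choice $h=\mathrm{id}$ shows that no $\beta>\beta^\star$ is admissible.

In Remark 5.4, the upper bound follows from (a). Under the tail assumption of that remark, Appendix B.3 applies to every large $U$. Choose $U=\epsilon^{-1/(\alpha-1)+o(1)}$ so that $\eta\ge\epsilon$. Accuracy $\epsilon$ then fails with probability at least $\delta_0$ at a length $U^{\alpha/\rho+o(1)}=\epsilon^{-1/\beta^\star+o(1)}$. ∎

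### B.6 Proof of Proposition 6.1

The expectation in the statement is $\int\|w(x,\cdot)\|_p\,d\nu(x)$. By Minkowski's inequality it is at least $\|c\|_p$, so the supremum is at most $\alpha$.

Conversely, let $1<q<p<\alpha$. For $j\ge1$, let $w_j$ be $w$ restricted to $\{j-1\le\max(|x|,|y|)<j\}$. Lemma A.1 with $R=j$ gives

$$\int\|w_j(x,\cdot)\|_p\,d\nu(x)\le e\sum_Q\|G_Q\|_p\le Cj^{2r}\|c\|_p.$$

By (3) and Hölder's inequality,

$$\int\|w_j(x,\cdot)\|_1\,d\nu(x)\le\int_{|y|\ge j-1}(1+c)\,d\nu\le Ce^{-j/(p'\sigma)}.$$

Set $\vartheta=p'/q'\in(0,1)$, so that $\|\cdot\|_q\le\|\cdot\|_1^{1-\vartheta}\|\cdot\|_p^\vartheta$. Hölder's inequality in $x$ then gives

$$\int\|w(x,\cdot)\|_q\,d\nu(x)\le C\sum_{j\ge1}j^{2r\vartheta}e^{-(1-\vartheta)j/(p'\sigma)}<\infty.\qquad∎$$

### B.7 Proof of Corollary 6.2

Write $\Gamma_p(t)=\Lambda(pt)/p-\Lambda(t)$. By Proposition 6.1, we must decide when $\mathbb Ee^{\Gamma_p(AX)}$ is finite.

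**Item 1.** Here $\Lambda(t)=\frac12\max_at^\top\Sigma_at+O(1+|t|)$, so

$$\Gamma_p(Ax)=\frac{p-1}2\max_a|\Sigma_a^{1/2}Ax|^2+O(1+|x|).$$

Integrate against each component, writing $x=\mu_b+\Sigma_b^{1/2}g$ with $g$ standard Gaussian. The expectation is finite if $(p-1)H_*^2<1$ and infinite if $(p-1)H_*^2>1$. This gives $\alpha$.

For the tail of $c$, choose $a,b$ and a unit vector $z$ with $|\Sigma_a^{1/2}A\Sigma_b^{1/2}z|=H_*$. Put $x_\tau=\tau\Sigma_b^{1/2}z$ and $y_\tau=\alpha\Sigma_aAx_\tau$. As $\tau\to\infty$, the unit balls around these points have masses at least $e^{-\tau^2/2-O(\tau)}$ and $e^{-\alpha^2H_*^2\tau^2/2-O(\tau)}$. On their product,

$$\ln w=(\alpha-\tfrac12)H_*^2\tau^2+O(\tau).$$

Since $1+H_*^2=\alpha H_*^2$, integrating over the first ball gives $\ln c\ge\alpha H_*^2\tau^2/2-O(\tau)$ on the second. Hence $\nu(c>u)\ge u^{-\alpha+o(1)}$. Markov's inequality gives the reverse bound.

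**Items 2 and 3.** For a density proportional to $e^{-|x|^b/b}$, Laplace's method gives $\Lambda(t)=(1+o(1))|t|^{b'}/b'$ as $|t|\to\infty$. Therefore

$$\Gamma_p(t)=\big(p^{b'-1}-1+o(1)\big)\,|t|^{b'}/b'.$$

In item 2, the expectation is finite for all $p$ if $b'<b$, and infinite for all $p>1$ if $b'>b$. In item 3, we have $b'=a$ and $t=\lambda x_1$. The threshold is $(p^{a-1}-1)|\lambda|^a=1$, and $1/(a-1)=b-1$.

**Items 4 and 5.** Suppose that $\Lambda(t)\le t^\top\Sigma t/2$. With $g$ an independent standard Gaussian vector and $0\le\lambda<1/2$,

$$\mathbb Ee^{\lambda|\Sigma^{-1/2}X|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle g,\Sigma^{-1/2}X\rangle}\le\mathbb Ee^{\lambda|g|^2}<\infty.$$

Also $(AX)^\top\Sigma AX\le H^2|\Sigma^{-1/2}X|^2$. So a bound $\Gamma_p(t)\le\kappa\,t^\top\Sigma t$ with $2\kappa H^2<1$ implies $\alpha\ge p$.

The Brascamp–Lieb inequality [13] implies that a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\Sigma^{-1}$ has covariance at most $\Sigma$. In item 4 this applies to every exponential tilt of $\nu$. Hence $\nabla^2\Lambda\preceq\Sigma$, so $\Lambda(t)\le t^\top\Sigma t/2$, and

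$$\frac d{du}\frac{\Lambda(ut)}u=\frac1{u^2}\int_0^uv\;t^\top\nabla^2\Lambda(vt)\,t\,dv\le\frac12t^\top\Sigma t.$$

Integrating over $[1,p]$ gives $\kappa=(p-1)/2$, and so $\alpha\ge1+H^{-2}$.

In item 5, let $1\le p\le2$. Convexity gives $\Lambda(pt)\le(2-p)\Lambda(t)+(p-1)\Lambda(2t)$. Since $\Lambda\ge0$,

$$\Gamma_p(t)\le(1-1/p)\,\Lambda(2t)\le2(1-1/p)\,t^\top\Sigma t.$$

Thus $\alpha\ge p$ whenever $p\le2$ and $1-1/p<1/(4H^2)$. ∎
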